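# The Worst-Case Strength of Bi-Perspective Cuts for Sums of Ratios with Indicator Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford, Ni and Zhong introduced bi-perspective (Bi-P) cuts for fractional programs with indicator variables. We determine how far the resulting bounds can be improved when one maximises a sum of ratios with separable concave numerators, linked only by indicator variables under multiple-choice constraints. Each denominator is one plus the amount of a resource used, and that amount is at most $b$.

For $b\ge1$, the optimum is at least $1/e$ times the Bi-P bound, and this is tight as $b\to\infty$. A simple sharpening of the cuts does better. We compute its worst-case ratio exactly for every $b$, and find three regimes, separated by $b=1$ and the golden ratio. We then prove that it is NP-hard to beat $\min\{1-1/e,\,(1+b)/(1+2b)\}$ by any constant. The sharpened cuts attain this value in the two outer regimes. In the middle regime they fall slightly short, but splitting the range of each denominator comes arbitrarily close to it.

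**Keywords:** fractional programming, mixed-integer nonlinear programming, perspective cuts, integrality gap, hardness of approximation

## 1 Introduction

Let $J$ be a finite set of *items*, partitioned into *groups* $J_i$ $(i\in I)$, and let $b$ be a positive constant. We consider the following problem, which we call SR($b$):

$$
\begin{aligned}
\max\quad & \sum_{k\in K}\frac{\sum_{j\in J}f^k_j(p^k_j)}{1+\sum_{j\in J}p^k_j}\\
\text{s.t.}\quad & \textstyle\sum_{j\in J_i}x_j\le 1 && (i\in I)\\
& \textstyle\sum_{j\in J}p^k_j\le b && (k\in K)\\
& 0\le p^k_j\le b\,x_j,\quad x_j\in\{0,1\} && (j\in J,\ k\in K).
\end{aligned}
$$

Each $f^k_j$ is continuous, concave and non-decreasing on $[0,b]$, with $f^k_j(0)=0$. The number of ratios is part of the input. We call the $p$ variables *powers*, since in the motivating application each ratio is the energy efficiency of a wireless transmitter.

Letchford, Ni & Zhong [12] devised *bi-perspective* (Bi-P) cuts for ratios of this kind, and reported very small integrality gaps on instances with one ratio. Their cuts can be applied to each term of a sum. They depend on the range of the denominator, which here is $[1,1+b]$. We ask how good the resulting bound is in the worst case, and how good any efficiently computable bound can be, as a function of $b$.

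The *guarantee* of a relaxation is the largest $c$ such that, on every instance of SR($b$), the optimum is at least $c$ times the upper bound. Let $\varphi=(1+\sqrt5)/2$, and define

$$
c(b)=\begin{cases}
1-1/e & (0<b\le 1)\\[2pt]
1-b^{-2}e^{\,b-1-1/b} & (1\le b\le\varphi)\\[2pt]
\dfrac{1+b}{1+2b} & (b\ge\varphi),
\end{cases}
\qquad
c^*(b)=\min\Big\{1-\frac1e,\ \frac{1+b}{1+2b}\Big\}.
$$

We prove four results.

1. A sharpened form of the Bi-P cuts, which needs no new variables, has guarantee exactly $c(b)$ (Theorem 1).
2. For $b\ge1$, all the cuts of [12] together have a guarantee between $1/e$ and $0.43$. It tends to $1/e$ as $b\to\infty$ (Theorem 2).
3. For fixed rational $b$, no bound computable in polynomial time has a guarantee above $c^*(b)$, unless P = NP (Theorem 3).
4. Applying Bi-P cuts to short pieces of the range of each denominator gives a guarantee arbitrarily close to $c^*(b)$ (Theorem 4).

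For piecewise-linear functions with rational data, the positive results need only linear programs of polynomial size. So $c^*(b)$ is the exact approximation threshold for such instances. The sharpened cuts attain it unless $1<b<\varphi$. The shortfall is largest at $b=1/(e-2)$, where it is below $0.005$. Table 1 gives some values.

*Table 1: Guarantees, to three decimal places*

| $b$ | $1$ | $1/(e-2)$ | $2$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|
| Cuts of [12] (at most) | 0.426 | 0.416 | 0.405 | 0.386 | 0.368 |
| Sharpened cuts | 0.632 | 0.628 | 0.600 | 0.545 | 0.500 |
| Threshold $c^*(b)$ | 0.632 | 0.632 | 0.600 | 0.545 | 0.500 |

The application in [12] also has demand constraints, which we omit. With such constraints and general concave functions, testing feasibility already includes the partition problem, so no positive guarantee can be expected.

Section 2 reviews earlier work. Section 3 presents the sharpened cuts and the tools for analysing them. Theorems 1 and 2 are proved in Section 4, and Theorems 3 and 4 in Section 5. Section 6 specialises the results to wireless systems, and Section 7 lists some open questions.

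Throughout, we write $a^+=\max\{a,0\}$, $y(A)=\sum_{j\in A}y_j$, and

$$\ell=\frac1{1+b},\qquad \beta=1-\ell=\ell b.$$

## 2 Literature Review

Subsection 2.1 recalls the Bi-P cuts, and Subsection 2.2 covers related approximation results. Subsection 2.3 states two theorems that we will use.

### 2.1 Bi-P cuts

Fix one ratio and drop the index $k$. The classical transformation of fractional programming [5, 15] uses the variables $t=1/(1+\sum_jp_j)$, $y_j=tp_j$ and $z_j=tf_j(p_j)$. The ratio becomes $\sum_jz_j$, and we have

$$t+y(J)=1,\qquad \ell\le t\le1,\qquad 0\le y_j\le x_j\quad(j\in J).\tag{1}$$

In particular, $y(J)\le\beta$.

By a *tangent* of $f_j$ we mean a function $\alpha+\gamma p$, with $\gamma\ge0$, that lies above $f_j$ on $[0,b]$ and touches it. Every tangent has $\alpha\ge0$, and $f_j$ is the infimum of its tangents. Extending the perspective cuts of Frangioni & Gentile [10], the authors of [12] obtain the *type-1* cuts

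$$z_j\le\gamma y_j+\alpha x_j\tag{2}$$

and the *multiple-choice* cuts

$$\sum_{j\in S}\frac{z_j-\gamma_jy_j}{\alpha_j}\le t-\ell\Big(1-\sum_{j\in S}x_j\Big).\tag{3}$$

In (3), $S$ is a subset of one group, and $\alpha_j+\gamma_jp$ is a tangent of $f_j$ with $\alpha_j>0$. The case $|S|=1$ gives their *type-2* cuts.

The *Bi-P relaxation* of SR($b$) maximises $\sum_k\sum_jz^k_j$, subject to $x\ge0$, the group constraints, and one copy of (1)–(3) for each ratio. For other convexifications of fractional programs, see He, Liu & Tawarmalani [11].

### 2.2 Approximation results

The two limiting values of $c^*$ are familiar. If the denominators are deleted, the objective is a monotone submodular function of the set of chosen items. The factor $1-1/e$ is then achievable [3], and it is the threshold for coverage problems [8].

At the other extreme, take $b=\infty$ and $f_j(p)=r_j\min\{p,v_j\}$. The objective is then that of customised assortment optimisation under a mixture of logit models.

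- El Housni & Topaloglu [7] introduced that problem with a cardinality constraint, and showed that beating $1-1/e$ is NP-hard.
- Udwani [17] obtained the factor $1/2-\epsilon$, and $1/4$ under a matroid constraint. He also showed that $1/2$ is optimal in a more general oracle model.
- El Housni & Hennebelle [6] recently obtained $1/2$ by linear programming, under cardinality constraints, with revenues that may vary between ratios.
- Nissim, Segev & Torrico [13] obtained $1/3$ for a related matching model, also by rounding a linear program.

None of these results makes use of a bound on the denominator. To our knowledge, the dependence on $b$ has not been determined before.

### 2.3 Two tools

**FKG inequality** [9]. *Let $\mu$ be a probability distribution on a product of finitely many finite subsets of $\mathbb R$. Suppose that $\mu(\zeta\vee\zeta')\,\mu(\zeta\wedge\zeta')\ge\mu(\zeta)\,\mu(\zeta')$ for all $\zeta,\zeta'$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Then $\mathbb E_\mu[FG]\ge\mathbb E_\mu F\cdot\mathbb E_\mu G$ for all non-decreasing $F$ and $G$.*

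A *label cover* instance is a bipartite graph, all of whose right vertices have the same degree, with a map $\pi_{uv}:\Sigma\to\Sigma'$ on each edge $uv$. Left vertices take labels in $\Sigma$ and right vertices take labels in $\Sigma'$. The edge $uv$ is *satisfied* if $\pi_{uv}$ maps the label of $u$ to that of $v$.

**Label cover theorem** [1, 8, 14]. *For each $\delta>0$ there are finite sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can.*

## 3 Sharpened Cuts and Rounding

We define the new cuts in Subsection 3.1. Subsection 3.2 develops a rounding scheme, which gives lower bounds on guarantees. Subsection 3.3 describes the instances that give upper bounds.

### 3.1 The cuts

The cut (2) rests on the bound $t\le1$. The equation in (1) gives the better bound $t\le1-y_j$.

**Proposition 1** *For each item $j$ and each tangent $\alpha+\gamma p$ of $f_j$, the following inequalities are valid:*

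$$z_j\le\gamma y_j+\alpha(x_j-y_j),\qquad y_j\le\beta x_j.\tag{4}$$

**Proof.** If $x_j=0$, then $y_j=z_j=0$. If $x_j=1$, then $z_j\le\gamma y_j+\alpha t$ and $\ell\le t\le1-y_j$. $\square$

Adding (4) to the Bi-P relaxation gives the *sharpened relaxation*. The new cuts dominate (2), and they are separated by taking the tangent at $y_j/(x_j-y_j)$. In the logit case, they correspond to a conditional McCormick inequality used by Şen, Atamtürk & Kaminsky [16].

### 3.2 Rounding

Given a fractional $x$, form a random set $X$ as follows. Each group independently contributes at most one item, and item $j$ is chosen with probability $x_j$. Let $\Phi_k(X)$ be the largest value of ratio $k$ when only items in $X$ may receive power. The optimum is at least $\sum_k\mathbb E\,\Phi_k(X)$, so we can study one ratio at a time.

Suppose that we have $y\ge0$ with $y(J)\le\beta$. Items with $y_j=0$ will receive no power, and we ignore them. (By (2), they have $z_j\le0$.) Suppose that every other item has a *nominal power* $p_j\in(0,b]$. Put $r_j=f_j(p_j)/p_j$, and number these items so that $r_1\ge r_2\ge\cdots$. A *prefix* is a set of the form $\{1,\dots,j\}$.

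For $p\ge0$, define

$$R(p)=\frac{(1-p/b)^+}{1+p},\qquad T(p)=\ell+\beta R(p)=\max\Big\{\ell,\frac1{1+p}\Big\}.$$

We will use the identities

$$1-R(p)=\frac{p}{\beta(1+p)},\qquad pR(p)=\frac{p}{\beta(1+p)}-\frac pb\qquad(0\le p\le b).\tag{5}$$

Let $0\le\bar p_j\le p_j$. Put $Z_j=\bar p_j$ if $j\in X$ and $Z_j=0$ otherwise, and let $Z=\sum_jZ_j$. We use two rules to define a random vector $q$ and a random number $\rho$.

- *Greedy rule.* Set $\rho=R(Z)$ and
$$q_j=T(Z)\,\min\Big\{Z_j,\ \Big(b-\sum_{j'<j}Z_{j'}\Big)^+\Big\}.$$
- *Product rule.* Set $\Pi=\prod_j(1-Z_j/b)$, $\rho=\Pi/(1+Z)$ and
$$q_j=Z_j\Big(\ell\prod_{j'<j}(1-Z_{j'}/b)+\beta\rho\Big).$$

Under both rules, $\sum_jq_j=\beta(1-\rho)$. For the first, the sum is $T(Z)\min\{Z,b\}=1-T(Z)$. For the second, it telescopes to $\beta(1-\Pi)+\beta Z\rho$.

Let $\tau=\ell+\beta\rho=1-\sum_jq_j$. Both rules give $0\le q_j\le\tau Z_j$. The powers $q_j/\tau$ sum to $1/\tau-1\le b$, so they are feasible. Since $q_j/\tau\le p_j$, concavity yields

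$$\Phi(X)\ge\tau\sum_jf_j(q_j/\tau)\ge\sum_jr_jq_j.\tag{6}$$

It remains to choose $\bar p$. Fix a rule and a *target* $c\in(0,1)$, and start from $\bar p=0$, where $\rho=1$. Raise $\bar p_1$ continuously to $p_1$, then $\bar p_2$ to $p_2$, and so on. Stop early if $\mathbb E\rho$ reaches $1-c$. In either case,

$$\mathbb E\rho\ge1-c.\tag{7}$$

Call a prefix *full* if $\bar p_j=p_j$ for all of its items.

**Lemma 1** *If $\mathbb E\,q(A)\ge c\,y(A)$ for every full prefix $A$, then $\mathbb E\,\Phi(X)\ge c\sum_jr_jy_j$.*

**Proof.** If a prefix $A$ is not full, then the process stopped early and $q$ vanishes outside $A$. Hence $\mathbb E\,q(A)=c\beta\ge c\,y(A)$. The inequality therefore holds for all prefixes. Since $r$ is a non-negative combination of incidence vectors of prefixes, the claim follows from (6). $\square$

The next two lemmas bound $\mathbb E\,q(A)$ under the two rules.

**Lemma 2** *Let $A$ be a full prefix and let $S=\sum_{j\in A}Z_j$. Under the greedy rule,*

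$$\mathbb E\,q(A)\ge\Big(\frac1{\mathbb E\,T(S)}-1\Big)(1-c\beta).$$

**Proof.** We have $q(A)=\min\{S,b\}\,T(Z)$. Let $\zeta_i=\sum_{j\in A\cap J_i}Z_j$. The $\zeta_i$ are independent and sum to $S$. Let $\mu$ be the law of $\zeta$ reweighted by the factor $T(S)/\mathbb E\,T(S)$. The function $T$ is log-convex, being the maximum of two log-convex functions. Hence $\mu$ satisfies the FKG condition.

Let $G(\zeta)=\mathbb E[T(Z)\mid\zeta]/T(S)$. Given $\zeta$, the difference $Z-S$ is a sum of independent non-negative terms, one for each group with $\zeta_i=0$. The laws of these terms do not otherwise depend on $\zeta$. Increasing $\zeta$ increases $S$ and can only delete terms. Moreover, $T(S+v)/T(S)$ is non-increasing in $v$, and it is non-decreasing in $S$ by log-convexity. So $G$ is non-decreasing.

The FKG inequality, applied to $\min\{S,b\}$ and $G$, gives

$$\mathbb E\,q(A)\ge\frac{\mathbb E[\min\{S,b\}\,T(S)]}{\mathbb E\,T(S)}\;\mathbb E\,T(Z).$$

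Finally, $\min\{S,b\}\,T(S)=1-T(S)$, and $\mathbb E\,T(Z)\ge1-c\beta$ by (7). $\square$

**Lemma 3** *Let $A$ be a full prefix and let $m=\sum_{j\in A}x_jp_j/b$. Under the product rule,*

$$\frac{\mathbb E\,q(A)}\beta\ge1-e^{-m}+\sum_{j\in A}x_jp_j\Big(1-\frac{p_j}b\Big)\,\mathbb E\Big[\frac{\Pi}{1+p_j+Z}\Big].$$

**Proof.** By telescoping, $q(A)/\beta=1-\prod_{j\in A}(1-Z_j/b)+\sum_{j\in A}Z_j\rho$. The product has expectation $\prod_i\big(1-\sum_{j\in A\cap J_i}x_jp_j/b\big)\le e^{-m}$.

For $j\in A$, define $\Pi'$ and $Z'$ like $\Pi$ and $Z$, but omitting the group of $j$. By independence,

$$\mathbb E[Z_j\rho]=x_jp_j(1-p_j/b)\,\mathbb E\big[\Pi'/(1+p_j+Z')\big].$$

Now use $\Pi'\ge\Pi$ and $Z'\le Z$. $\square$

### 3.3 A family of instances

On the following instances, no solution does better than random rounding.

**Example 1** Take $p_1,\dots,p_n\in[0,b]$ and a positive integer $M$. There are $n$ groups, and group $i$ consists of the items $(i,1),\dots,(i,M)$. There is one ratio for each $\kappa\in\{1,\dots,M\}^n$. In that ratio, item $(i,\kappa_i)$ has the function $\min\{p,p_i\}$, and all other items have the zero function. We report objective values as averages over the ratios.

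It does no harm to choose an item from every group. Whatever the choice, for uniformly random $\kappa$, the items $(i,\kappa_i)$ are chosen independently with probability $1/M$. Let $S$ be the sum of the $p_i$ over those chosen. The best value of the ratio is $1-T(S)$, so

$$\text{the optimum equals }\ \mathbb E[1-T(S)]=\beta\,\big(1-\mathbb E\,R(S)\big).\tag{8}$$

Now take numbers $w_i\in[0,1/M]$ with $w_ip_i\le1/M$ and

$$\textstyle\sum_iw_ip_i\le\beta-1/M.\tag{9}$$

Set every $x$ variable to $1/M$. In ratio $\kappa$, set $y=z=w_ip_i$ for item $(i,\kappa_i)$, set $y=z=0$ for all other items, and define $t$ by (1). Item $(i,\kappa_i)$ satisfies $z\le\gamma y+\alpha w_i$ for every tangent, so (2) holds. The left-hand side of (3) is at most $1/M$, and the right-hand side is at least $t-\ell\ge1/M$.

The Bi-P bound is therefore at least $\sum_iw_ip_i$. If $w_i=1/(M(1+p_i))$ for all $i$, then $w_i=x-y$ and $y\le\beta x$, so the point also satisfies (4). $\square$

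## 4 The Guarantees of the Two Relaxations

Subsection 4.1 solves an extremal problem for sums of independent random variables. Subsections 4.2 and 4.3 then deal with the sharpened and the original relaxation, respectively.

### 4.1 An extremal problem

To apply Lemma 2, we need an upper bound on $\mathbb E\,R(S)$. The worst case turns out to be a constant plus $b$ times a Poisson variable. For $v,s\ge0$, define

$$V(v,s)=\max_{0\le a\le s}R(v+a)\,e^{-(s-a)/\beta}.$$

Let $d=(b-1)^+$. For $0\le p<b$, we have

$$-\frac{R'(p)}{R(p)}=\frac1\beta\cdot\frac{b}{b+p(b-1-p)}.\tag{10}$$

So $R(p)e^{p/\beta}$ is non-decreasing on $[0,d]$ and non-increasing afterwards. The maximum in the definition of $V$ is thus attained at $a=\min\{s,(d-v)^+\}$.

As a function of $s$, then, $V(v,s)$ equals $R(v+s)$ while $v+s<d$, and afterwards it decays exponentially at rate $1/\beta$. Both pieces are convex, and by (10) their slopes agree where they meet. It follows that $V$ is convex and differentiable in $s$, and that $V_s\ge-V/\beta$, where $V_s$ is the derivative with respect to $s$.

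Since $\beta\le d$ exactly when $b\ge\varphi$, substitution gives

$$V(0,\beta)=1-c(b).\tag{11}$$

We also note that $R(d)=\min\{1,b^{-2}\}$, which is at most both $b^{-2}$ and $b^{-1}$.

**Lemma 4** *Let $\zeta_1,\dots,\zeta_n$ be independent random variables with values in $[0,b]$. Then*

$$\mathbb E\,R\Big(\sum_i\zeta_i\Big)\le V\Big(0,\ \sum_i\mathbb E\frac{\zeta_i}{1+\zeta_i}\Big).$$

**Proof.** We first show that

$$R(v+p)\le R(v)R(p)\qquad\text{whenever }v,p\ge0\text{ and }v+p\ge d.\tag{12}$$

This is clear if $v+p\ge b$. Otherwise,

$$R(v)R(p)=\frac{\big(1-(v+p)/b\big)+vp/b^2}{(1+v+p)+vp}$$

is a weighted average of $R(v+p)$ and $b^{-2}$, and $R(v+p)\le R(d)\le b^{-2}$.

Next we show that, for $v,s\ge0$ and $0\le p\le b$,

$$V(v+p,s)\le V(v,s)+\frac p{1+p}\,V_s(v,s).\tag{13}$$

*Case 1: $v+p+s<d$.* With $\xi=v+s$, we have

$$V(v,s)-V(v+p,s)=\frac{p}{\beta(1+\xi)(1+\xi+p)}\ge\frac p{1+p}\cdot\frac1{\beta(1+\xi)^2}=-\frac p{1+p}V_s(v,s).$$

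*Case 2: $v+p+s\ge d$.* The maximiser $a$ for $V(v+p,s)$ satisfies $v+a+p\ge d$. By (12) and (5),

$$V(v+p,s)\le R(p)\,V(v,s)=V(v,s)-\frac p{1+p}\cdot\frac{V(v,s)}\beta.$$

Now (13) follows from $V_s\ge-V/\beta$.

Let $s_i=\mathbb E[\zeta_i/(1+\zeta_i)]$. Putting $p=\zeta_i$ in (13), taking expectations and using convexity in $s$, we obtain $\mathbb E\,V(v+\zeta_i,s)\le V(v,s+s_i)$. Apply this to each $\zeta_i$ in turn, starting from $R(\sum_i\zeta_i)=V(\sum_i\zeta_i,0)$. $\square$

### 4.2 The sharpened relaxation

**Theorem 1** *For every $b>0$, the guarantee of the sharpened relaxation of SR($b$) is exactly $c(b)$. The same holds if the cuts (3) are omitted.*

**Proof.** Write $c=c(b)$, and take a point satisfying (1) and (4). For $y_j>0$, set $p_j=y_j/(x_j-y_j)$. Then (4) gives $p_j\le b$ and $z_j\le(x_j-y_j)f_j(p_j)=r_jy_j$. Also, $x_jp_j/(1+p_j)=y_j$.

Use the greedy rule with target $c$, and let $A$ be a full prefix. Lemma 4, applied to the group totals $\zeta_i$ from the proof of Lemma 2, gives

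$$\frac1{\mathbb E\,T(S)}\ge F\big(y(A)\big),\qquad\text{where }F(s)=\frac1{\ell+\beta V(0,s)}.$$

The function $F$ is concave. Indeed, it is differentiable, and it equals $1+s$ on $[0,d]$. For $s\ge d$, its derivative is $V/(\ell+\beta V)^2$, where $V=V(0,s)$. This expression increases with $V$ as long as $V\le\ell/\beta=1/b$, and $V$ decreases from $R(d)\le1/b$.

We have $F(0)=1$, and $F(\beta)=1/(1-c\beta)$ by (11). Since $y(A)\le\beta$, concavity gives

$$F\big(y(A)\big)-1\ge\frac{c\,y(A)}{1-c\beta}.$$

Lemma 2 now yields $\mathbb E\,q(A)\ge c\,y(A)$. By Lemma 1, the guarantee is at least $c$.

For the converse, let $a=\min\{d,\beta\}$ and $\nu=1-a/\beta$, so that $V(0,\beta)=R(a)e^{-\nu}$. Fix $\eta\in(0,1)$. In Example 1, take $\lfloor\eta\nu M\rfloor$ groups with $p_i=b$ and $M^2$ groups with $p_i=\eta a/M$, and let $w_i=1/(M(1+p_i))$. Then $\sum_iw_ip_i$ is at most $\eta\beta$, and it tends to $\eta\beta$ as $M\to\infty$. In particular, (9) holds for large $M$.

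Meanwhile, $S$ converges in distribution to $\eta a+bN$, where $N$ is Poisson with mean $\eta\nu$. By (8), the optimum tends to $\beta\big(1-R(\eta a)e^{-\eta\nu}\big)$. Letting $\eta\to1$ shows that the guarantee is at most $1-V(0,\beta)=c$. $\square$

**Remark 1** The three regimes correspond to three kinds of worst case in this construction. For $b\le1$, every useful item can absorb the whole budget. For $b\ge\varphi$, all useful items are tiny. In between, the two kinds are mixed.

### 4.3 The original relaxation

For $\nu\ge0$, let

$$h(\nu)=\int_0^1e^{-\nu v}\,dv,\qquad H(\nu)=\int_0^1(1-v)\,e^{-\nu v}\,dv.$$

For $\nu>0$, these equal $(1-e^{-\nu})/\nu$ and $(1-h(\nu))/\nu$, respectively. The function $H$ is decreasing, with $H(1/2)<0.43$ and $H(1)=1/e$.

**Theorem 2** *For $b\ge1$, the guarantee of the Bi-P relaxation of SR($b$) lies between $1/e$ and $H(\beta)$. In particular, it is below $0.43$, and it tends to $1/e$ as $b\to\infty$.*

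**Proof.** For the upper bound, use Example 1 with $\lfloor\beta M\rfloor-1$ groups, $p_i=1$ and $w_i=1/M$. As $M\to\infty$, the value $\sum_iw_ip_i$ tends to $\beta$, and $S$ tends in distribution to a Poisson variable $N$ with mean $\beta$. By (8), the limiting optimum is at most $1-\mathbb E[1/(1+N)]=1-h(\beta)=\beta H(\beta)$.

For the lower bound, take a point satisfying (1) and (2), and set $p_j=y_j/x_j\le1$. Then $z_j\le r_jy_j$. Use the product rule with target $1/e$. We claim that

$$\mathbb E\Big[\frac\Pi{2+Z}\Big]\ge\frac1e-\frac\ell4.\tag{14}$$

Let $L(v)=\mathbb E[\Pi\,(1-v)^Z]$ for $0\le v<1$. The left-hand side of (14) is $\int_0^1(1-v)L(v)\,dv$, and $\int_0^1L(v)\,dv=\mathbb E\rho\ge1-1/e$. The number $L_0=L(0)$ satisfies $1\ge L_0\ge1-\mathbb EZ/b\ge1-\ell$. By independence, $L$ is a product with one factor per group. Each factor is positive and non-increasing, and it is concave because $\bar p_j\le1$. So $\log L$ is concave.

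Since $1-1/e\le L_0\le1$, there is a $\nu\in[0,1]$ with $L_0h(\nu)=1-1/e$. The difference $D(v)=L(v)-L_0e^{-\nu v}$ has a non-negative integral. By log-concavity, it is non-negative up to some point $v_0\in[0,1]$ and non-positive after it. Hence $\int(1-v)D\ge(1-v_0)\int D\ge0$. The left-hand side of (14) is therefore at least $L_0H(\nu)$.

The function $H-h/3$ is non-increasing, since its derivative is

$$-\int_0^1v\big(\tfrac23-v\big)e^{-\nu v}\,dv\le-e^{-2\nu/3}\int_0^1v\big(\tfrac23-v\big)\,dv=0.$$

Its value at $1$ is $\omega=(4/e-1)/3$, which lies in $(0,1/4)$. Thus

$$L_0H(\nu)\ge L_0\,\omega+\frac{1-1/e}3=\frac1e-(1-L_0)\,\omega\ge\frac1e-\frac\ell4,$$

and (14) is proved.

Now let $A$ be a full prefix, and put $s=y(A)/\beta\le1$. In Lemma 3, we have $m=\ell s$ and $\sum_{j\in A}x_jp_j(1-p_j/b)\ge(1-2\ell)s\ge0$. Therefore

$$\frac{\mathbb E\,q(A)}\beta\ge s\Big(\ell-\frac{\ell^2}2\Big)+s(1-2\ell)\Big(\frac1e-\frac\ell4\Big)=s\Big(\frac1e+\ell\Big(\frac34-\frac2e\Big)\Big)\ge\frac se.$$

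Lemma 1 completes the proof. $\square$

## 5 The Best Possible Guarantee

Subsection 5.1 shows that $c^*(b)$ cannot be beaten efficiently, and Subsection 5.2 shows that it can be approached.

### 5.1 Hardness

The reduction below follows the pattern of Feige [8] and its later variants, such as [2]. Its first gadget is essentially Feige's. The second behaves like the maximum of an additive function and a constant, a shape that also appears in [17].

**Theorem 3** *Fix a rational $b>0$ and an $\epsilon>0$. Unless P = NP, no polynomial-time algorithm computes, for every instance of SR($b$), a number $U$ such that the optimum lies between $(c^*(b)+\epsilon)U$ and $U$. This holds even if each function is piecewise-linear with at most two pieces.*

**Proof.** A *gadget* consists of an integer $M$, functions $g_0,g_1,\dots,g_n$, and colours $\kappa_1,\dots,\kappa_n\in\{1,\dots,M\}$. For $Y\subseteq\{1,\dots,n\}$, let $\Psi(Y)$ be the best value of a ratio in which the available functions are $g_0$ and the $g_i$ with $i\in Y$. Define

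$$\Psi_{\rm yes}=\frac1M\sum_{\kappa=1}^M\Psi(\{i:\kappa_i=\kappa\}),\qquad\Psi_{\rm no}=\mathbb E\,\Psi(Y),$$

where $Y$ contains each index independently with probability $1/M$.

Given a gadget and a label cover instance, we build an instance of SR($b$).

- For each left vertex $u$ and each $i\in\{1,\dots,n\}$, there is a group $\{(u,i,a):a\in\Sigma\}$. One further group holds a single item, which has the function $g_0$ in every ratio.
- There is one ratio for each right vertex $v$, each sequence $u_1,\dots,u_n$ of its neighbours (repeats allowed), and each map $\chi:\Sigma'\to\{1,\dots,M\}$.
- In that ratio, item $(u_i,i,a)$ has the function $g_i$ if $\chi(\pi_{u_iv}(a))=\kappa_i$. All remaining functions are zero.

For a fixed gadget and fixed $\delta$, the instance has polynomial size. As before, we average over the ratios, and we may assume that one item is chosen from every group. Such a choice amounts to $n$ labellings of the left vertices. For a uniformly random ratio, let $\lambda_i$ be the image under $\pi_{u_iv}$ of the label of $u_i$ in the $i$th labelling. Then $g_i$ is available exactly when $\chi(\lambda_i)=\kappa_i$.

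Suppose that all edges can be satisfied. Using a satisfying labelling $n$ times makes all the $\lambda_i$ equal, and gives the value $\Psi_{\rm yes}$.

Suppose instead that at most a fraction $\delta$ can be satisfied. Given $v$, the $\lambda_i$ are independent. So, for $i\ne i'$,

$$\Pr(\lambda_i=\lambda_{i'})\le\mathbb E_v\max_{a'\in\Sigma'}\Pr(\lambda_i=a'\mid v)\le\delta.$$

The last step holds because the middle term is the fraction of edges satisfied by the $i$th labelling when each $v$ takes a maximising label. When the $\lambda_i$ are distinct, the colours $\chi(\lambda_i)$ are independent and uniform. The optimum is therefore at most $\Psi_{\rm no}+n^2\delta\max_Y\Psi(Y)$.

We may choose $\delta$ after the gadget. It thus suffices to find gadgets for which $\Psi_{\rm no}/\Psi_{\rm yes}$ is asymptotically at most each of the two terms in $c^*(b)$.

*Gadget 1.* Let $n=M$ and $g_0=0$. For $i\ge1$, let $\kappa_i=i$ and $g_i(p)=p$. Then $\Psi(Y)=\beta$ for every non-empty $Y$. So $\Psi_{\rm no}/\Psi_{\rm yes}=1-(1-1/M)^M$, which tends to $1-1/e$.

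*Gadget 2.* Let $n=M^3$ and $g_0(p)=p$. For $i\ge1$, let $\kappa_i=1$ and $g_i(p)=\min\{M^2p,\,M^{-2}\}$. If all the $g_i$ are available, giving each the power $M^{-4}$ yields the value $M/(1+1/M)$. If none is, $g_0$ yields $\beta$. So

$$\Psi_{\rm yes}\ge\frac M{M+1}+\Big(1-\frac1M\Big)\beta.$$

For the random set $Y$, the variable $W=|Y|/M^2$ has mean $1$ and variance at most $M^{-2}$. With total power $p$, the ratio is at most $(W+p)/(1+p)\le\max\{W,1\}$. Hence $\Psi_{\rm no}\le1+\mathbb E|W-1|\le1+1/M$. As $M\to\infty$, the quotient of these two bounds tends to $1/(1+\beta)=(1+b)/(1+2b)$. $\square$

### 5.2 Splitting the domain of $t$

It is observed in [12] that Bi-P cuts get stronger when the domain of $t$ shrinks. We exploit this with a standard disjunctive construction [4].

Fix $\epsilon>0$, and choose $\ell=\theta_0<\dots<\theta_N=1$ with $\theta_n\le(1+\epsilon)\theta_{n-1}$. One can take $N=\lceil\log(1+b)/\log(1+\epsilon)\rceil$. For each ratio, write $x$, $y$ and $z$ as sums of copies $x^n\ge0$, $y^n$ and $z^n$, for $n=1,\dots,N$. Introduce weights $\lambda^n\ge0$ that sum to one. For all $j$, all $n$ and all tangents, impose

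$$y^n(J)\le(1-\theta_{n-1})\lambda^n,\qquad0\le y^n_j\le(1-\theta_{n-1})x^n_j,\qquad z^n_j\le\gamma y^n_j+\alpha\theta_nx^n_j.\tag{15}$$

A feasible solution with $t\in[\theta_{n-1},\theta_n]$ satisfies (15) when everything is placed in copy $n$. So (15) and the group constraints define a relaxation, which we call the *split relaxation*.

**Theorem 4** *For all $b>0$ and $\epsilon>0$, the guarantee of the split relaxation of SR($b$) is at least $c^*(b)/(1+\epsilon)$.*

**Proof.** Write $c=c^*(b)$, and note that $c>1/2$. Fix a ratio. Treat each pair $(j,n)$ as an item in the group of $j$, with function $f_j$ and probability $x^n_j$. This does not change the distribution of $\Phi(X)$.

For $y^n_j>0$, set $p^n_j=y^n_j/(\theta_{n-1}x^n_j)$. By (15), we have $p^n_j\le1/\theta_{n-1}-1\le b$ and

$$z^n_j\le(1+\epsilon)\,\theta_{n-1}x^n_jf_j(p^n_j)=(1+\epsilon)\,r^n_jy^n_j.$$

Pairs with $y^n_j=0$ have $z^n_j\le0$. So it suffices to verify the condition of Lemma 1 for the product rule with target $c$.

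Let $A$ be a full prefix, let $s=y(A)/\beta\le1$, and let $m$ be as in Lemma 3. We derive two inequalities.

First, $\theta_{n-1}\le1/(1+p^n_j)$, so $y^n_j\le x^n_jp^n_j/(1+p^n_j)$. By (5), this gives $\sum_{A}x^n_jp^n_jR(p^n_j)\ge(s-m)^+$. Also, $\Pi/(1+p+Z)\ge\rho/(1+p)$. Lemma 3 and (7) therefore yield

$$\mathbb E\,q(A)/\beta\ge1-e^{-m}+(1-c)(s-m)^+.\tag{16}$$

Second, let $\lambda^nv_n$ be the part of $y(A)$ that lies in copy $n$, ignoring copies with $\lambda^n=0$. Then $v_n\le1-\theta_{n-1}$, and Jensen's inequality gives

$$bm=\sum_n\frac{\lambda^nv_n}{\theta_{n-1}}\ge\sum_n\lambda^n\frac{v_n}{1-v_n}\ge\frac{y(A)}{1-y(A)}.$$

Equivalently,

$$s\le\frac{(1+b)m}{1+bm}.\tag{17}$$

We must show that the right-hand side of (16) is at least $cs$. If $m\ge s$, this follows from $1-e^{-s}\ge(1-1/e)s$. Otherwise $0<m<1$, and we need $m\big(h(m)-1+c\big)\ge(2c-1)s$. On $[0,1]$, we have $h-1+c\ge c-1/e>0$. By (17), it is thus enough to prove that

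$$\frac1{h(m)-1+c}\le\frac{1+bm}{(2c-1)(1+b)}\qquad(0\le m\le1).\tag{18}$$

The function $1/h(m)=m/2+(m/2)\coth(m/2)$ is convex. The left-hand side of (18) is its image under the increasing convex map $v\mapsto v/(1-(1-c)v)$, so it is convex too. The right-hand side is affine, and so only the endpoints need checking. At $m=0$, (18) says that $c\le(1+b)/(1+2b)$. At $m=1$, it says that $c\le1-1/e$. Both hold by the definition of $c^*(b)$. $\square$

**Remark 2** The lower bounds in Theorems 1, 2 and 4 do not use (3). For piecewise-linear functions with rational data, they are therefore achieved by linear programs of polynomial size. The rounding scheme then gives a feasible solution whose expected value meets the guarantee.

## 6 Application to OFDMA Systems

In an OFDMA system, each subcarrier is assigned to at most one user. A subcarrier with bandwidth $B$, noise level $N$ and power $p$ carries the data rate $B\log_2(1+p/N)$. The transmitter consumes a fixed power $\sigma>0$, and its total consumption is limited to $P>\sigma$. Its energy efficiency is the total rate divided by the total consumption.

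Suppose that the assignment must be fixed before the noise levels are known, and that the powers can be chosen afterwards. There are finitely many scenarios, and a subcarrier may be unusable for some users in some scenarios. There are no user demands. After dividing all powers by $\sigma$, maximising the expected efficiency is an instance of SR($b$) with $b=P/\sigma-1$. Subcarriers are groups and scenarios are ratios.

**Corollary 1** *In this model, the sharpened bound exceeds the optimum by a factor of at most $e/(e-1)$ if $P\le2\sigma$, and at most $2-\sigma/P$ if $P\ge\varphi^2\sigma\approx2.62\,\sigma$. For each fixed rational $P/\sigma$ in these ranges, computing a bound with a smaller constant factor is NP-hard.*

**Proof.** The first claim is Theorem 1. For the second, consider the two gadgets in Theorem 3. The upper bounds on $\Psi_{\rm no}$ use only that the linear functions are at most $p$ and that the others are at most $M^{-2}$. The lower bounds on $\Psi_{\rm yes}$ use only function values at fixed positive powers.

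Replace the linear functions by $N\ln(1+p/N)$ with $N$ large, and the others by $M^{-2}\ln(1+p/N)/\ln(1+b/N)$ with $N$ small. These rate functions obey the same upper bounds on $[0,b]$, and they approach those bounds at each $p>0$. Their leading coefficients can be rounded down to give rational bandwidths. The reduction therefore goes through. $\square$

## 7 Concluding Remarks

For sums of ratios linked by multiple-choice constraints, the worst-case strength of the Bi-P cuts can be improved considerably. Replacing $x_j$ by $x_j-y_j$ in the type-1 cuts, and tightening the bound on $y_j$, gives the best guarantee available in polynomial time unless P = NP, except when $1<b<\varphi$. In that window, splitting the domain of $t$ recovers the small remainder to any desired accuracy. Our bad instances have many ratios, so they do not conflict with the small gaps observed in [12] for one ratio.

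Two questions remain open. The first is the exact guarantee of the original cuts for finite $b$, which Theorem 2 only confines to an interval. The second is the approximation threshold when each indicator variable occurs in just one ratio, as when one maximises the sum of the users' individual efficiencies. Our positive results cover that case, but our hardness proof does not.
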